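# THE REGULARIZATION METHOD WITH MOVING ANCHORS AND THE GEOMETRY OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations $x_{n+1}=S_n(\alpha_nu_n+(1-\alpha_n)x_n)$ in a Banach space $X$, where the maps $S_n$ are quasi-nonexpansive and have a common fixed point. A rule which sees only $x_0,\dots,x_n$ selects $\alpha_n\in[0,1]$ and an anchor $u_n$ in their convex hull. For finitely many continuous maps taken in arbitrary order, some rule guarantees strong convergence to a common fixed point of the recurring maps if and only if $X$ is reflexive and strictly convex. For arbitrary sequences of maps, some rule guarantees strong convergence if and only if $X$ also has the Kadec-Klee property. The number of $\varepsilon$-jumps can be bounded in terms of $\varepsilon$ and the initial error if and only if $X$ is uniformly convex, and an explicit rule with $\alpha_n=1/2$ is then optimal up to absolute constants in the size and number of jumps. No smoothness of the norm is needed. We apply these results to a moving-anchor form of the generalized regularization proximal point method of Boikanyo and Moroşanu.

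*2020 Mathematics Subject Classification.* 47J25, 47H06, 47H09, 46B20.

*Key words and phrases.* Accretive operator, proximal point algorithm, regularization method, quasi-nonexpansive map, Kadec-Klee property, modulus of convexity.

## 1. Introduction

In what follows, $X$ is a real Banach space of dimension at least two. A map $S:C\subset X\to X$ is *nonexpansive* if it is 1-Lipschitz. It is *quasi-nonexpansive* if its fixed point set $\operatorname{Fix}(S)$ is nonempty and $\|Sx-q\|\le\|x-q\|$ for $x\in C$ and $q\in\operatorname{Fix}(S)$. An operator $A:D(A)\subset X\to2^X$ is *accretive* if
$$\|x-x'\|\le\|x-x'+\lambda(y-y')\|\qquad\text{for } y\in Ax,\ y'\in Ax',\ \lambda>0,$$
and *m-accretive* if, moreover, $I+\beta A$ is onto for all $\beta>0$. Its resolvents $J_\beta=(I+\beta A)^{-1}$ are then nonexpansive self-maps of $X$. In a Hilbert space, m-accretive means maximal monotone.

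The space $X$ is *strictly convex* if its unit sphere contains no segment. It has the *Kadec-Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. It is *uniformly convex* if its modulus of convexity
$$\delta(t)=\inf\{1-\tfrac12\|x+y\| : \|x\|,\|y\|\le1,\ \|x-y\|\ge t\},\qquad 0\le t\le2,$$
is positive for $t>0$.

Consider the problem
$$\text{find } x\in F:=A^{-1}(0).\tag{1}$$
The proximal point algorithm of Martinet [17] and Rockafellar [20] may converge only weakly to a solution, even in a Hilbert space [9]. Extending work of Lehdili and Moudafi [15], Xu [23] obtained strong convergence by pulling the iterates towards a fixed anchor $u$:
$$x_{n+1}=J_{\beta_n}(\alpha_nu+(1-\alpha_n)x_n+e_n).\tag{2}$$
Boikanyo and Moroşanu [5] added a nonexpansive map $T$ with $\emptyset\ne F\subset\operatorname{Fix}(T)$:
$$x_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nx_n+\gamma_nTx_n+e_n),\tag{3}$$
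where $\alpha_n,\lambda_n,\gamma_n\ge0$ have sum one. They proved in [6] that, in a Hilbert space, (3) converges strongly to the projection of $u$ on $F$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\beta_n>0$, and the errors are summable or $o(\alpha_n)$. Nothing more is required of $\lambda_n$ and $\gamma_n$. Thus the anchor produces strong convergence in spite of uncontrolled steps which merely do not move away from $F$. We ask how far this phenomenon extends.

In Banach spaces, the fixed anchor theorems for general operators go back to Reich [19] and assume some smoothness of the norm. Aoyama and Toyoda [2] treated the Halpern form of (2), with the above conditions on $\alpha_n$ and $\beta_n$, in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Kohlenbach [12] gave a rate of metastability when the space is also uniformly smooth.

A second way of enforcing strong convergence is to project $x_0$ on intersections of half-spaces; see [21, 22] and the weak-to-strong principle of Bauschke and Combettes [4]. It applies to very general sequences of maps in a Hilbert space, because there the set $\{p:\|y-p\|\le\|w-p\|\}$ is a half-space for $y\ne w$. In other spaces this set need not even be convex. Banach space versions such as [11] replace the norm by a Bregman distance, while [18] treats one nonexpansive map in a smooth, uniformly convex space by projecting on convex hulls of approximate fixed point sets.

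We keep the form of (2), but let the anchor move. A *rule* is a sequence of maps $W_n:X^{n+1}\to X$. Given a rule and maps $S_n$, we consider
$$w_n=W_n(x_0,\dots,x_n),\qquad x_{n+1}=S_nw_n,\qquad n\ge0.\tag{4}$$
The rule is *convex* if $w_n$ always lies in the convex hull of $x_0,\dots,x_n$, and *affine* if it always lies in their affine hull. So a convex rule sets $w_n=\alpha_nu_n+(1-\alpha_n)x_n$, with an anchor $u_n$ made from the iterates. The exact scheme (2) with $u=x_0$ and the Mann iteration come from convex rules, and inertial methods come from affine rules. The trivial rule $w_n=x_n$ can fail to give strong convergence even when the $S_n$ are drawn from three orthogonal projections [13].

Our main result, Theorem 8, determines the spaces in which a convex rule can force strong convergence, for quasi-nonexpansive maps with a common fixed point $p$.

- For finitely many continuous maps in arbitrary order, with a limit fixed by each recurring map, they are the reflexive, strictly convex spaces.
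- For arbitrary sequences of maps, they are the reflexive, strictly convex spaces with the Kadec-Klee property.
- If $\|x_0-p\|\le1$ and $0<\varepsilon<1/4$, the best possible bound on the number of $\varepsilon$-jumps lies between $1/(4\delta(4\varepsilon))$ and $2/\delta(\varepsilon/2)$.

Theorem 10 draws the consequences for problem (1).

Moving anchors have been used for a different purpose, acceleration, in [1]. Bounds on jumps of linear ergodic averages in uniformly convex spaces appear in [3]. The idea of describing a Banach space by one player's ability to force convergence occurs in the work of Deville and Matheron [7], whose different game leads to the Radon-Nikodým property.

## 2. Preliminary results

We begin with two classical facts.

**Lemma 1** (cf. Fan and Glicksberg [8]). *Let $X$ be reflexive and strictly convex, let $K\subset X$ be nonempty, closed and convex, and let $p\in X$. Then $K$ has exactly one point $z$ nearest to $p$. If $X$ has the Kadec-Klee property, then every sequence $(y_k)\subset K$ with $\limsup\|y_k-p\|\le\|z-p\|$ converges strongly to $z$.*

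For the last assertion, note that every weak cluster point of $(y_k)$ is a nearest point. Hence $y_k-p\rightharpoonup z-p$, and the norms converge as well.

**Lemma 2** (James [10]). *If $X$ is not reflexive, there is $f\in X^*$ with $\|f\|=1$ and $|f(x)|<\|x\|$ for all $x\ne0$.*

The function $\delta$ is nondecreasing and satisfies $\delta(t)\le t/2$. The infimum defining it may be restricted to unit vectors [16, Section 1.e].

**Lemma 3.** *Let $R>0$ and $0\le\rho\le R$. If $\|x-p\|\le\rho$ and $\|y-p\|\le\rho$, then*
$$\|\tfrac12(x+y)-p\|\le\rho-R\,\delta(\|x-y\|/R).$$

*Proof.* Put $m=\frac12(x+y)$, write $m-p=\|m-p\|d$ with $\|d\|=1$, and let $p'=p-(R-\rho)d$. Both $x$ and $y$ are within $R$ of $p'$. Therefore $\|m-p\|+R-\rho=\|m-p'\|\le R-R\,\delta(\|x-y\|/R)$. $\square$

The next inequalities are standard, and we recall their proofs.

**Lemma 4.** *Let $A$ be m-accretive, $y,z\in X$ and $\beta,\mu>0$. Then*

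(a) $\|J_\beta y-p\|\le\|\frac12(J_\beta y+y)-p\|$ *for every* $p\in A^{-1}(0)$;

(b) $\|J_\beta y-J_\mu y\|\le|1-\beta/\mu|\,\|y-J_\mu y\|$;

(c) $(1+\beta)\|J_\beta y-J_1z\|\le\beta\|J_\beta y-z\|+\|y-J_1z\|$.

*Proof.* We have $(y-J_\beta y)/\beta\in AJ_\beta y$. For (a), use accretivity with $0\in Ap$ and $\lambda=\beta/2$. For (c), use it with $z-J_1z\in AJ_1z$ and $\lambda=\beta/(1+\beta)$. Part (b) follows from $J_\mu y=J_\beta(\frac\beta\mu y+(1-\frac\beta\mu)J_\mu y)$. $\square$

**Remark 5.** If $\|y\|\le\|w\|$, some linear contraction maps $w$ to $y$. For $w\neq0$, take $x\mapsto f(x)y/\|w\|$, where $\|f\|=1$ and $f(w)=\|w\|$. Hence, for a given rule, every sequence with $\|x_{n+1}\|\le\|w_n\|$ for all $n$ is generated by (4) with linear contractions $S_n$.

## 3. Main results

Given a rule and a sequence $(x_n)$, we always write $w_n=W_n(x_0,\dots,x_n)$. Our basic hypothesis is that, for some $p\in X$,
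$$\|x_{n+1}-p\|\le\|w_n-p\|+\sigma_n\quad(n\ge0),\qquad\sigma_n\ge0,\quad\sum_{n=0}^\infty\sigma_n<\infty.\tag{5}$$
It holds for (4), also in the presence of summable errors, whenever the $S_n$ are quasi-nonexpansive and fix $p$. The rule does not know $p$.

Our first rule works with levels $j=1,2,\dots$. Level $j$ watches a ball of radius $1/j$. When an iterate leaves this ball, the level moves its center to the next convex combination on a list, and all finer levels start afresh. This bookkeeping is borrowed from the finite injury arguments of computability theory.

Fix probability vectors $\pi^m=(\pi^m_0,\dots,\pi^m_m)$, $m\ge1$, such that every finite rational probability vector, padded with zeros, occurs for infinitely many $m$. Put $w_0=x_0$ and $\ell_0=0$. For $n\ge1$ and $j\geq0$, let
$$\tau_j(n)=\max\{k<n:\ell_k\le j\}.$$
Let $\ell_n$ be the least $j\in\{1,\dots,n\}$ such that
$$\|x_n-w_{\tau_j(n)}\|>1/j,\tag{6}$$
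and let $\ell_n=n$ if there is none. Finally, set
$$w_n=\pi^m_0w_b+\sum_{i=1}^m\pi^m_ix_{b+i},\quad\text{where}\quad b=\tau_{\ell_n-1}(n),\quad m=\#\{k: b<k\le n,\ \ell_k=\ell_n\}.\tag{7}$$
Since $1\le m\le n-b$, this defines a convex rule, which we call the *search rule*.

For maps $S_n:C\to X$ we shall use the following condition.

**(R)** If $z\in C$, $n_1<n_2<\cdots$, $S_{n_k}z\ne z$ for all $k$, and $v_k\to z$ in $C$, then $(S_{n_k}v_k)$ has a strong cluster point different from $z$.

It holds when the $S_n$ are drawn from finitely many continuous maps, since one of these occurs infinitely often among the $S_{n_k}$.

**Theorem 6.** *Let $X$ be reflexive and strictly convex, let $(w_n)$ be obtained from $(x_n)$ by the search rule, and assume (5). Suppose that either*

(i) *$X$ has the Kadec-Klee property, or*

(ii) *$(x_n)$ lies in a closed convex set $C$ and $\|x_{n+1}-S_nw_n\|\le\sigma_n$ for all $n$, where the maps $S_n:C\to X$ are quasi-nonexpansive and satisfy* (R).

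*Then $(x_n)$ and $(w_n)$ converge strongly to the same point.*

*Proof.* Call a pair of indices $k\le n$ *admissible* if $\ell_i>\ell_k$ for all $i$ with $k<i\le n$. For such a pair,
$$w_n\in\operatorname{conv}\{w_k,x_{k+1},\dots,x_n\}.\tag{8}$$
Indeed, if $n>k$, the index $b$ in (7) satisfies $k\le b<n$, so (8) follows by induction on $n$. Suppose in addition that a point $q$ satisfies $\|x_{i+1}-q\|\le\|w_i-q\|+\sigma_i$ for $k\le i<n$. Then (8) and a second induction give
$$\|w_n-q\|\le\|w_k-q\|+\sum_{i=k}^{n-1}\sigma_i.\tag{9}$$

We claim that $\ell_n\to\infty$. If not, let $j\ge1$ be the least value taken infinitely often, and let $b$ be the last index with $\ell_b<j$. Let $n_1<n_2<\cdots$ be the indices $n>b$ with $\ell_n=j$. The pair $(n_m,n)$ is admissible whenever $n_m\le n<n_{m+1}$. Since $\tau_j(n_{m+1})=n_m$ and $n_{m+1}>n_m\ge j$, the definition of $\ell_{n_{m+1}}$ gives
$$\|x_{n_{m+1}}-w_{n_m}\|>1/j\qquad(m\ge1).\tag{10}$$
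Moreover, (7) reads $w_{n_m}=\pi^m_0w_b+\sum_{i=1}^m\pi^m_ix_{b+i}$, with the same $b$ for all $m$. By the choice of the vectors $\pi^m$, every point of
$$K=\overline{\operatorname{conv}}\{w_b,x_{b+1},x_{b+2},\dots\}$$
is a strong cluster point of $(w_{n_m})$.

Let $z$ be the point of $K$ nearest to $p$. Choose an infinite set $M$ such that $w_{n_m}\to z$ as $m\to\infty$ in $M$, and put $s_m=\sum_{i\ge n_m}\sigma_i$. By (5) and (9),
$$\|x_{n+1}-p\|\le\|w_{n_m}-p\|+s_m\qquad(n_m\le n<n_{m+1}),\tag{11}$$
and the right-hand side tends to $\|z-p\|$ along $M$.

CASE 1: (i) holds. The points $x_{n_{m+1}}$ lie in $K$. By (11) and Lemma 1, they converge to $z$ along $M$. This contradicts (10).

CASE 2: (ii) holds. Then $z\in K\subset C$. If $S_nz=z$ for all $n$ with $n_m\le n<n_{m+1}$, quasi-nonexpansivity and (9) with $q=z$ give
$$\|x_{n_{m+1}}-z\|\le\|w_{n_m}-z\|+s_m.$$
For large $m\in M$ this is incompatible with (10). For such $m$ there is therefore a first index $\nu_m\in[n_m,n_{m+1})$ with $S_{\nu_m}z\ne z$. Applying (9) up to that index, we get
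$$\|w_{\nu_m}-z\|\le\|w_{n_m}-z\|+s_m\to0.$$
By (R), the sequence $(S_{\nu_m}w_{\nu_m})$, and hence $(x_{\nu_m+1})$, has a strong cluster point $z'\ne z$. But $z'\in K$, and $\|z'-p\|\le\|z-p\|$ by (11). This contradicts the uniqueness of $z$, and the claim is proved.

Now fix any $j\ge1$, and let $k$ be the last index with $\ell_k\le j$. For $n>k$ we have $n\ge\ell_n>j$ and $\tau_j(n)=k$. So (6) fails, that is, $\|x_n-w_k\|\le1/j$. By (8), also $\|w_n-w_k\|\le1/j$ for $n>k$. As $j$ is arbitrary, the two sequences are Cauchy and have the same limit. $\square$

The search rule is exhaustive, and its role is to prove existence. In a uniformly convex space a much simpler rule is available. Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing. Put $w_0=x_0$, $c_0=0$ and, for $n\ge1$,
$$c_n=\max_{0\le k<n}\big(c_k+g(\|x_n-w_k\|)\big),\qquad w_n=\tfrac12w_{k_n}+\tfrac12x_n,\tag{12}$$
where $k_n$ is the largest maximizing index. We call this the *midpoint rule*. The choice $k_n=n-1$ would give Krasnosel'skii's iteration [14]. As the next proof shows, $c_n$ measures the progress towards $p$ that can be certified at time $n$, and (12) takes the anchor which certifies the most.

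**Theorem 7.** *Let $(w_n)$ be obtained from $(x_n)$ by the midpoint rule, and assume (5). Let $R,L>0$ satisfy*
$$\|x_0-p\|+\sum_{n=0}^\infty\sigma_n\le R,\qquad g(t)\le L\,\delta(t/R)\quad(0\le t\le2R).$$
*Then, for all indices $n_0<n_1<\cdots$,*
$$\sum_{n}g(\|x_{n+1}-w_n\|)\le L,\qquad\sum_i g\big(\tfrac12\|x_{n_{i+1}}-x_{n_i}\|\big)\le2L.\tag{13}$$
*If $g(t)>0$ for all $t>0$, then $(x_n)$ and $(w_n)$ converge strongly to the same point.*

*Proof.* By (12),
$$g(\|x_n-w_k\|)\le c_n-c_k\qquad(k<n).\tag{14}$$
In particular $(c_n)$ is nondecreasing. Put $E_n=\|x_0-p\|+\sum_{i<n}\sigma_i$. We show by induction that
$$\|w_n-p\|\le E_n-\frac RLc_n.\tag{15}$$
This is clear for $n=0$. Assume it for all indices less than $n$, and put $k=k_n$ and $\rho=E_n-\frac RLc_k\le R$. Then $\|w_k-p\|\le\rho$. Since $c_{n-1}\ge c_k$, we also have
$$\|x_n-p\|\le\|w_{n-1}-p\|+\sigma_{n-1}\le E_n-\frac RLc_{n-1}\le\rho.$$
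Lemma 3 now yields
$$\|w_n-p\|\le\rho-\frac RLg(\|x_n-w_k\|)=E_n-\frac RLc_n,$$
which is (15). It follows that $c_n\le L$ for all $n$. Summing (14) with $k=n-1$ gives the first inequality in (13).

For $1\le m<n$, we have $\frac12\|x_n-x_m\|\le\max\{\|x_n-w_{m-1}\|,\|x_m-w_{m-1}\|\}$. Hence (14) gives
$$g\big(\tfrac12\|x_n-x_m\|\big)\le c_n-c_{m-1}.\tag{16}$$
With $c_{-1}=0$ this also holds for $m=0$, because $x_0=w_0$. The second sum in (13) is therefore at most
$$\sum_i(c_{n_{i+1}}-c_{n_i})+\sum_i(c_{n_i}-c_{n_i-1})\le2L.$$
Finally, suppose that $g$ is positive on $(0,\infty)$. Since $(c_n)$ converges, (16) shows that $(x_n)$ is Cauchy, and (13) shows that $x_{n+1}-w_n\to0$. $\square$

If $X$ is uniformly convex, $g$ can be chosen without knowing $R$. Indeed, the function
$$g(t)=\delta(\min\{t^2,1\})\tag{17}$$
is at most $\delta(t/R)$ for $t\le\min\{1/R,2R\}$, and on the rest of $[0,2R]$ the function $\delta(t/R)$ is bounded away from zero. So a suitable $L$ exists for every $R$. If $\delta(t)\ge\kappa t^q$ with $\kappa>0$, one may simply take $g(t)=t^q$ and $L=R^q/\kappa$. This covers $L^s$, $1<s<\infty$, with $q=\max\{2,s\}$.

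We come to the main result. A sequence $(x_n)$ has *at least $N$ $\varepsilon$-jumps* if there are indices $m_1<n_1\le m_2<\dots\le m_N<n_N$ with $\|x_{n_i}-x_{m_i}\|\ge\varepsilon$ for each $i$.

**Theorem 8.** *Consider the iteration (4), with arbitrary $x_0\in X$ and arbitrary quasi-nonexpansive maps $S_n:X\to X$ having a common fixed point $p$.*

(a) *$X$ is reflexive and strictly convex if and only if some convex rule has the following property: whenever the $S_n$ are drawn from finitely many continuous maps, $(x_n)$ converges strongly to a point fixed by each map that is used infinitely often.*

(b) *$X$ is reflexive, strictly convex and has the Kadec-Klee property if and only if there is a convex rule for which $(x_n)$ always converges strongly.*

(c) *For $0<\varepsilon<1/4$, let $N_X(\varepsilon)$ be the infimum, over all convex rules, of the supremum of the number of $\varepsilon$-jumps of $(x_n)$ over all data with $\|x_0-p\|\le1$. Then, with $1/0=\infty$,*
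$$\frac1{4\,\delta(4\varepsilon)}\le N_X(\varepsilon)\le\frac2{\delta(\varepsilon/2)},$$
*and a single rule achieves the upper bound for all $\varepsilon$. In particular, $N_X$ is finite on $(0,1/4)$ if and only if $X$ is uniformly convex.*

*Parts* (a) *and* (b) *remain true with affine rules in place of convex ones. Parts* (b) *and* (c) *remain true if the $S_n$ are required to be linear contractions.*

*Proof.* The search rule has the properties in (a) and (b), by Theorem 6. For (a), note that if a continuous map $S$ is used infinitely often, then $x_{n+1}=Sw_n$ for infinitely many $n$, so $S$ fixes the common limit. The upper bound in (c) follows from (13), with $R=L=1$ and $g(t)=\delta(\min\{t,2\})$.

For the converses in (a) and (b), fix an affine rule. We shall use the fact that if $f\in X^*$ and $f(x_0)=\dots=f(x_n)=1$, then $f(w_n)=1$.

CASE 1: $X$ is not strictly convex. There are distinct unit vectors $a,b$ and a norm one functional $f$ with $f(a)=f(b)=1$. Start at $x_0=a$, and use alternately the linear contractions $x\mapsto f(x)b$ and $x\mapsto f(x)a$. Then $(x_n)$ alternates between $a$ and $b$, so the properties in both (a) and (b) fail.

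CASE 2: $X$ is not reflexive. Take $f$ from Lemma 2 and start in the hyperplane $\Pi=\{f=1\}$. On $\Pi$ the norm is greater than one and has infimum one. We can thus choose successively $x_{n+1}\in\Pi$ with
$$\|x_{n+1}\|\le\min\{\|w_n\|,\ 1+1/(n+1)\}.$$
A limit of $(x_n)$ would be a unit vector in $\Pi$, so $(x_n)$ diverges. By Remark 5, the property in (b) fails.

As for (a), every $x\ne0$ satisfies $\operatorname{dist}(x,\ker f)=|f(x)|<\|x\|$. Hence the open sets $U_h=\{x:\|x+h\|<\|x\|\}$, $h\in\ker f$, cover the metric space $X\setminus\{0\}$. Take a locally finite partition of unity $(\varphi_h)$ subordinate to this cover, and define
$$S0=0,\qquad Sx=\sum_h\varphi_h(x)(x+h)\quad(x\ne0).$$
Then $\|Sx\|<\|x\|$ for $x\ne0$. So $S$ is continuous on $X$ and quasi-nonexpansive, with $\operatorname{Fix}(S)=\{0\}$. Since $f\circ S=f$, the iteration with $S_n=S$ stays in $\Pi$ and cannot converge to $0$.

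CASE 3: $X$ is strictly convex but lacks the Kadec-Klee property. There are a unit vector $a$ and a sequence $y_k\rightharpoonup a$ with $\|y_k\|\to1$ and $\inf_k\|y_k-a\|>0$. Choose $f$ with $\|f\|=f(a)=1$. Discarding finitely many terms and dividing $y_k$ by $f(y_k)$, we may assume that $f(y_k)=1$. A finite dimensional subspace contains only finitely many of the vectors $y_k-a$, since they tend weakly to zero and their norms are bounded away from zero.

We select a subsequence $(x_n)$ of $(y_k)$, starting from any term, so that the vectors $x_n-a$ are linearly independent. Suppose that $x_0,\dots,x_n$ have been chosen. Linear independence gives $w_n\ne a$. Since $f(w_n)=1$, strict convexity gives $\|w_n\|>1$. Any sufficiently late term $x_{n+1}$ of $(y_k)$ therefore preserves independence and satisfies $\|x_{n+1}\|\le\|w_n\|$. The sequence $(x_n)$ converges weakly but not strongly, and by Remark 5 the property in (b) fails.

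It remains to prove the lower bound in (c). Fix a convex rule and an integer $N\ge1$ with $4(N-1)\delta(4\varepsilon)<1$. As $\delta(4\varepsilon)\le2\varepsilon<1/2$, there is $\eta$ with
$$\delta(4\varepsilon)<\eta<1/2,\qquad4(N-1)\eta\le1.$$
Choose unit vectors $a,b$ with $\|a-b\|\ge4\varepsilon$ and $\|a+b\|>2-2\eta$. Let $f$ be a norm one functional with $f(a+b)=\|a+b\|$. Then $f(a)$ and $f(b)$ both exceed $\theta:=1-2\eta\in(0,1)$. Put
$$x_n=\theta^na\quad(n\text{ even}),\qquad x_n=\theta^nb\quad(n\text{ odd}).$$
Since the rule is convex, $\|w_n\|\ge f(w_n)\ge\theta^{n+1}=\|x_{n+1}\|$. Thus Remark 5 applies, with $p=0$.

Both $\|a-\theta b\|$ and $\|b-\theta a\|$ are at least $\max\{1-\theta,\ 4\varepsilon-(1-\theta)\}\ge2\varepsilon$. Also $\theta^n\ge1-2n\eta\ge1/2$ for $n\le N-1$. Hence $\|x_{n+1}-x_n\|\ge\varepsilon$ for $0\le n<N$. If $\delta(4\varepsilon)>0$ we may take $N=\lceil1/(4\delta(4\varepsilon))\rceil$, and otherwise $N$ is arbitrary. $\square$

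The converses in Theorem 8 concern affine or convex rules. The next example shows that the Kadec-Klee property cannot be dropped from Theorem 6(i) even if $w_n$ may be placed anywhere in the space.

**Proposition 9.** *There is a strictly convex space $X$, isomorphic to $\ell^2$, in which every rule admits a sequence $(x_n)$ that satisfies (5) and does not converge strongly.*

*Proof.* Let $H=\ell^2$, with norm $|\cdot|$ and standard basis $(\xi_n)_{n\ge0}$, and let $D\xi_n=2^{-n}\xi_n$. Give $X=H\times H$ the norm
$$\|(a,h)\|^2=\max\{|a|,|h|\}^2+|Da|^2+|Dh|^2.$$
It is equivalent to the Hilbert norm, and it is strictly convex because $D$ is injective.

Fix a rule, put $x_0=0$, and write $w_n=(a_n,h_n)$. We take $x_{n+1}=(r_n\xi_n,h_n)$, with $r_n\in(0,1]$ to be chosen. If $q\in H$ satisfies
$$|h_n-q|\ge r_n\quad\text{for all }n,\tag{18}$$
then $\|x_{n+1}-p\|^2\le\|w_n-p\|^2+4^{-n}$ for $p=(0,q)$. In that case (5) holds with $\sigma_n=2^{-n}$.

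We proceed in stages $k=0,1,\dots$. During stage $k$ we use $r_n=4^{-k-1}$, and the stage ends at its first index $n$ with $|h_n|>k$.

If some stage never ends, then $(h_n)$ is bounded, so every $q$ of sufficiently large norm satisfies (18). The sequence $(x_n)$ diverges, since $(r_n)$ is eventually constant.

If every stage ends, then $(x_n)$ is unbounded, and it remains to find $q$. Put $q_0=0$. Given $q_k$, choose a unit vector $d_k$ orthogonal to the finitely many vectors $h_n-q_k$ of stage $k$, and put $q_{k+1}=q_k+\frac12 4^{-k}d_k$. The closed balls $B_k$ with center $q_k$ and radius $4^{-k}$ are nested. Moreover, $B_{k+1}$ is at distance at least $4^{-k-1}$ from every $h_n$ of stage $k$. The common point $q$ of these balls satisfies (18). $\square$

We now return to problem (1). In the following form of (3), the anchoring step precedes $T$:
$$x_{n+1}=J_{\beta_n}\big((1-\gamma_n)w_n+\gamma_nTw_n+e_n\big),\qquad n\ge0.\tag{19}$$

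**Theorem 10.** *Let $X$ be reflexive and strictly convex. Let $A$ be m-accretive and let $T:X\to X$ be nonexpansive, with $\emptyset\ne F=A^{-1}(0)\subset\operatorname{Fix}(T)$. Let $(x_n)$ be generated by (19), where $x_0\in X$, $\beta_n>0$, $\gamma_n\in[0,1]$ and $\sum\|e_n\|<\infty$.*

(i) *If $0<\inf\beta_n\le\sup\beta_n<\infty$, then the search rule makes $(x_n)$ converge strongly to a point of $F$.*

(ii) *If $X$ has the Kadec-Klee property, then the search rule makes $(x_n)$ converge strongly for every choice of $(\beta_n)$. The limit lies in $F$ if $\limsup\beta_n>0$.*

(iii) *If $X$ has the Kadec-Klee property, $\gamma_n=0$ for all $n$, and $\sum\beta_n=\infty$, then there is a convex rule on $X$, depending only on $(\beta_n)$, which makes $(x_n)$ converge strongly to a point of $F$.*

*If $X$ is uniformly convex, the midpoint rule with $g$ as in (17) may replace the search rule.*

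*Proof.* The maps $S_n=J_{\beta_n}\circ((1-\gamma_n)I+\gamma_nT)$ are nonexpansive and fix each point of $F$. Also $\|x_{n+1}-S_nw_n\|\le\|e_n\|$. Thus (5) holds for any $p\in F$, with $\sigma_n=\|e_n\|$. We first show that
$$v_k\to z,\quad S_{n_k}v_k\to z,\quad\inf_k\beta_{n_k}>0\quad\Longrightarrow\quad z\in F.\tag{20}$$
Passing to a subsequence, assume that $\gamma_{n_k}\to\gamma$. Then
$$y_k:=(1-\gamma_{n_k})v_k+\gamma_{n_k}Tv_k\to y:=(1-\gamma)z+\gamma Tz,$$
and $\|y-p\|\le\|z-p\|$. Put $z_k=J_{\beta_{n_k}}y_k$, so that $z_k\to z$. Lemma 4(a) gives $\|z-p\|\le\|\frac12(z+y)-p\|$, whence $y=z$ by strict convexity. Therefore $a_k:=(y_k-z_k)/\beta_{n_k}\in Az_k$ tends to zero. From $z_k=J_1(z_k+a_k)$ we obtain $z=J_1z$, which proves (20).

Part (ii) follows from Theorem 6(i) and (20).

For (i) it suffices, by Theorem 6(ii) and (20), to verify (R). Let $S_{n_k}z\ne z$ for all $k$, so that $z\notin F$, and let $v_k\to z$. Pass to a subsequence along which $\beta_{n_k}$ and $\gamma_{n_k}$ converge. By Lemma 4(b), $S_{n_k}v_k$ then converges strongly, and by (20) its limit is not $z$.

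For (iii), choose $0=N_0<N_1<\cdots$ such that the $\beta_n$ have sum at least one on each block $I_m=\{n: N_m\le n<N_{m+1}\}$. We anchor only at the beginning of each block. Let $(W_m)$ be the search rule, put $y_0=x_0$, and set
$$w_{N_m}=W_m(y_0,\dots,y_m),\qquad w_n=x_n\quad\text{for all other } n.$$
Here $y_{m+1}$ is the first of the points $x_{n+1}$, $n\in I_m$, at maximal distance from $w_{N_m}$. This is a convex rule, and
$$\|y_{m+1}-p\|\le\|w_{N_m}-p\|+\sum_{n\in I_m}\|e_n\|.$$
By Theorem 6(i), $(y_m)$ and $(w_{N_m})$ have a common strong limit $z$. The choice of $y_{m+1}$ then gives $x_n\to z$.

Put $v=J_1z$. Lemma 4(c) yields
$$\beta_n\big(\|x_{n+1}-v\|-\|x_{n+1}-z\|\big)\le\|w_n-v\|-\|x_{n+1}-v\|+\|e_n\|.$$
Sum this over $n\in I_m$. The right-hand side becomes $\|w_{N_m}-v\|-\|x_{N_{m+1}}-v\|+\sum_{n\in I_m}\|e_n\|$, which tends to zero. If $v\ne z$, the left-hand side is at least $\frac12\|z-v\|$ for large $m$. Hence $v=z$, that is, $z\in F$.

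If $X$ is uniformly convex, the same arguments apply with Theorem 7 in place of Theorem 6. $\square$

**Remark 11.** The condition $\sum\beta_n=\infty$ in Theorem 10(iii) is necessary. For $A=I$ and $e_n=0$, any convex rule gives $x_n=t_nx_0$ with $t_n\ge\prod_{i<n}(1+\beta_i)^{-1}$.

**Remark 12.** In $\ell^q$, $2\le q<\infty$, Theorem 8(c) gives $O(\varepsilon^{-q})$ jumps, and no rule, convex or not, improves this order. Start at $x_0=0$, and let $N=\lfloor\varepsilon^{-q}\rfloor$. For $n<N$, choose $p_n\in\{-\varepsilon,\varepsilon\}$ at distance at least $\varepsilon$ from the $n$-th coordinate of $x_n$, and let $S_n$ replace the $n$-th coordinate of its argument by $p_n$. Let $S_n=I$ for $n\ge N$. These nonexpansive maps fix $(p_0,\dots,p_{N-1},0,\dots)$, which has norm at most one, and they produce $N$ jumps.

**Remark 13.** Compared with [6, Theorem 6] and [2], Theorem 10 needs neither an inner product nor a smooth norm, and parts (ii) and (iii) need no positive lower bound on $(\beta_n)$. The price is that our rules store earlier iterates, the errors must be summable, and the limit is not identified as the projection of a prescribed point.
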